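# Learning Bellman Complete Representations: A Short Proof without Covering or Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of BCRL, the method of Chang, Wang, Kallus and Sun (2022) for Offline Policy Evaluation (OPE). BCRL learns an approximately Bellman complete representation and then runs Least Squares Policy Evaluation (LSPE) on it. The original proof of its end-to-end guarantee relies on localized chaining and several covering arguments. We give a short proof whose only concentration tools are the scalar Bernstein inequality and Hoeffding's lemma. One estimate for second moments, applied three times, controls coverage, the representation loss and all LSPE iterates. Our bound implies the original one with its stated constants, and improves its dependence on the dimension and the horizon. We also show that a condition on the regression radius, which the original proof uses but its statement omits, cannot be dropped.

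## 1 Introduction

Offline Policy Evaluation (OPE) asks for the value of a policy using only transitions logged beforehand. Linear methods solve this problem when the features are Bellman complete and well covered by the data, but such features are seldom known in advance. Chang et al. (2022) showed that they can be learned. Their main theorem says that if a finite class contains one such representation, then BCRL evaluates the policy with error $\tilde O(N^{-1/2})$.

The difficulty in the proof is uniformity. The fitted transition matrix depends on the data, and so do the regression targets of LSPE, which reuses one sample in every iteration. Moreover, squared errors must be controlled at the fast rate $1/N$. The original analysis achieves this through symmetrization, contraction, Orlicz-norm chaining, localization, Dudley's bound, and nets over vectors and matrices.

In this paper, we prove the theorem without these tools. Once a representation is fixed, the quantities that require uniformity over a continuum all have the form $\langle Ux,Vy\rangle$. Here $x,y$ are fixed functions of a transition, with values in $\mathbb R^m$ for some $m\le 2d+1$, and every fitted parameter sits in the matrices $U,V$. It therefore suffices to control the $m^2$ averages of the products $x_jy_k$. If $x$ is written in the eigenbasis of its second moment matrix, Bernstein's inequality for these averages gives a deviation whose leading term is proportional to the $L_2$ norm of $Ux$ (Lemma A.2). That norm is the quantity we want to bound, so the fast rate follows from a quadratic inequality.

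### 1.1 Related Work

**Offline Policy Evaluation.** The closest work is Chang et al. (2022), and we know of no other proof of their theorem. We keep their algorithm and their overall plan: show that the good representation is feasible, compare losses, convert small loss into approximate completeness, and analyze LSPE. Our contribution is the argument that carries out this plan. The link between linear value functions and linear feature dynamics goes back to Parr et al. (2008). The variance correction in the loss comes from Antos et al. (2008) and Chen & Jiang (2019).

For a given feature map, Perdomo et al. (2022) and Amortila et al. (2026) give sharp analyses of linear estimators. Their results do not cover the present combination of learned features and norm-constrained iterates. The recent analysis of weighted fitted Q-evaluation by van der Laan & Kallus (2026) uses entropy integrals. Our error propagation is the classical unrolling of Munos & Szepesvári (2008); see also Le et al. (2019).

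**Fast Rates for Least Squares.** A standard way to avoid chaining is to combine an exponential inequality with a net (e.g., Mehta, 2017). Here that route would still require discretizing the regression weights, the targets and the transition matrices.

Instead we follow Pires & Szepesvári (2012) in separating a deterministic argument from the concentration of a few moments. Lemma A.2 is an elementary finite-dimensional relative of the bound on $(\Sigma+\lambda I)^{-1/2}(\widehat\Sigma-\Sigma)$ used in kernel regression (Caponnetto & De Vito, 2007; Lin et al., 2017). Constrained projected equations are treated as variational inequalities by Bertsekas (2011). Our bound for the auxiliary class is the usual finite-class offset argument (Liang et al., 2015).

## 2 Preliminaries

We work in an MDP with transition kernel $P$, reward $|r(s,a)|\le1$ and discount $\gamma\in(0,1)$. Fix a target policy $\pi_e$ and write $f(s,\pi_e)=\mathbb E_{a\sim\pi_e(s)}f(s,a)$. The action-value function $Q$ of $\pi_e$ is the bounded fixed point of
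$$\mathcal Tf(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}f(s',\pi_e).$$
A dataset $\mathcal D$ contains $N$ independent transitions $(s,a,r,s')$, with $(s,a)\sim\nu$, $r=r(s,a)$ and $s'\sim P(s,a)$.

For an initial distribution $p_0$, let $V^{\pi_e}_{p_0}=\mathbb E_{s\sim p_0}Q(s,\pi_e)$, and let $\mu_h$ be the law of $(s_h,a_h)$ under $\pi_e$. Define
$$\mu=(1-\gamma)\sum_{h\ge0}\gamma^h\mu_h,\qquad C(p_0)=\Big\|\frac{d\mu}{d\nu}\Big\|_\infty,$$
where $C(p_0)=\infty$ if $\mu\not\ll\nu$.

A representation is a map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. On a transition we abbreviate
$$\phi=\phi(s,a),\qquad \phi'=\phi(s',\pi_e),\qquad g_\phi=\gamma\,\mathbb E[\phi'\mid s,a].$$
Thus $\mathcal T(w^\top\phi)=r+w^\top g_\phi$.

**Notation.** $\mathbb E$ is the expectation over a fresh transition, with all fitted parameters held fixed, and $\mathbb E_{\mathcal D}$ is the sample average. We put $\Sigma(\phi)=\mathbb E\phi\phi^\top$ and $\widehat\Sigma(\phi)=\mathbb E_{\mathcal D}\phi\phi^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\|f\|_\nu^2=\mathbb E\|f\|^2$, and similarly for other measures. $B_W$ is the centered ball of radius $W>0$ in $\mathbb R^d$.

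## 3 Linear Bellman Completeness

We begin with the second stage of BCRL, in which the representation is fixed.

**Definition 3.1 (Linear BC error).** The linear Bellman completeness (BC) error of $\phi$ at radius $W$ is
$$\varepsilon_W(\phi)=\max_{w_1\in B_W}\min_{w_2\in B_W}\|w_2^\top\phi-\mathcal T(w_1^\top\phi)\|_\nu .$$

The relative condition number $\kappa(p_0)$ is the least $\kappa$ such that $\|u^\top\phi\|_\mu^2\le\kappa\|u^\top\phi\|_\nu^2$ for all $u\in\mathbb R^d$.

> **Algorithm 1 (LSPE).** Set $\hat\theta_0=0$. For $k=1,\dots,K$, choose
> $$\hat\theta_k\in\arg\min_{\theta\in B_W}\mathbb E_{\mathcal D}\big(\theta^\top\phi-r-\gamma\hat\theta_{k-1}^\top\phi'\big)^2 .$$
> Write $\hat f_k=\hat\theta_k^\top\phi$ and return $\hat f_K$.

We denote the evaluation error by $\mathrm{Err}(p_0)=\big|V^{\pi_e}_{p_0}-\mathbb E_{s\sim p_0}\hat f_K(s,\pi_e)\big|$.

**Theorem 3.2 (LSPE with given features).** *Fix $\phi$ and $\delta\in(0,1)$, and let*
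$$\varepsilon_{\rm stat}=10(1+W)\sqrt{\frac{d\log(18d^2/\delta)}{N}}.$$
*With probability at least $1-\delta$, for every $K$ and every $p_0$,*
$$\mathrm{Err}(p_0)\le\frac{\gamma^K}{1-\gamma}+\frac{2}{(1-\gamma)^{3/2}}\Big(\sqrt{C(p_0)}\,\varepsilon_W(\phi)+\sqrt{\kappa(p_0)}\,\varepsilon_{\rm stat}\Big).$$

The proof, in Appendix B, compares the first-order conditions of the empirical and population regressions. An infinite coefficient makes the bound vacuous, with one exception: if $\varepsilon_W(\phi)=0$ and $\mu\ll\nu$, the term containing $C(p_0)$ can be omitted.

## 4 Representation Learning

The first stage selects a representation from a finite class $\Phi$. Only one member of the class needs to be good.

**Assumption 4.1.** Some $\phi^\star\in\Phi$ satisfies $\lambda_{\min}(\Sigma(\phi^\star))\ge\beta>0$ and $\varepsilon_{W^\star}(\phi^\star)=0$ for some $W^\star>0$.

The objective of BCRL rests on the following fact from Chang et al. (2022), which we reprove in Appendix C.

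**Proposition 4.2.** *Under Assumption 4.1, there is a unique pair $(\rho^\star,M^\star)$ such that $r=\rho^{\star\top}\phi^\star$ and $g_{\phi^\star}=M^\star\phi^\star$ hold $\nu$-almost surely. It satisfies $\|\rho^\star\|^2/W^{\star2}+\|M^\star\|^2\le1$.*

### 4.1 Algorithm

BCRL fits a linear model for the reward and the next feature over the set
$$\Theta=\{(\rho,M):\|\rho\|\le\|\rho^\star\|,\ \|M\|\le\|M^\star\|\}.$$
It removes the transition noise from the loss by a second regression, over a finite class $\mathcal G$ of $\mathbb R^d$-valued functions of $(s,a)$.

**Assumption 4.3.** If transitions are stochastic, then $g_\phi\in\mathcal G$ for every $\phi\in\Phi$.

The loss is
$$\widehat{\mathcal L}(\phi)=\min_{(\rho,M)\in\Theta}\mathbb E_{\mathcal D}\Big[\|M\phi-\gamma\phi'\|^2+(\rho^\top\phi-r)^2\Big]-\min_{g\in\mathcal G}\mathbb E_{\mathcal D}\|g-\gamma\phi'\|^2 .$$
For deterministic transitions the subtracted term is omitted, and we read $|\mathcal G|=1$ in all bounds. As in the original analysis, coverage enters as a hard constraint.

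> **Algorithm 2 (BCRL).** Take independent datasets $\mathcal D_1,\mathcal D_2$ of size $N$. Using $\mathcal D_1$, choose any minimizer $\hat\phi$ of $\widehat{\mathcal L}$ over $\{\phi\in\Phi:\lambda_{\min}(\widehat\Sigma(\phi))\ge\beta/2\}$. Run Algorithm 1 on $\mathcal D_2$ with features $\hat\phi$ and radius $W$.

The radius is taken to satisfy
$$\|\rho^\star\|+W\|M^\star\|\le W. \tag{1}$$

**Remark 4.4 (The radius).** Condition (1) places no restriction on the MDP. By Proposition 4.2, either $\|M^\star\|<1$, or $\|M^\star\|=1$ and $\rho^\star=0$, so every large enough $W$ qualifies.

Chang et al. impose the same condition, written as $W\ge\|\rho^\star\|/(1-\|M^\star\|)$, in their Appendix D, and choose the radius accordingly in their Appendix E. Their theorem statement does not display it. Example C.1 shows that the theorem is false if one takes $W=W^\star$ without requiring (1).

### 4.2 Sample Complexity Analysis

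We first show that the learned representation has the two properties that Theorem 3.2 needs.

**Theorem 4.5.** *Suppose Assumptions 4.1 and 4.3 and condition (1) hold. Let $\delta\in(0,1)$, $L=\log(54d^2|\Phi|/\delta)$ and $N\ge20dL/\beta$. With probability at least $1-\delta$, the program in Algorithm 2 is feasible, $\lambda_{\min}(\Sigma(\hat\phi))\ge\beta/4$, and*
$$\varepsilon_W(\hat\phi)\le\varepsilon_{\rm rep}:=\frac{13d^{3/4}(1+W)^2\sqrt L+2\gamma(1+W)\sqrt{\log(3|\mathcal G|/\delta)}}{\sqrt N}.$$

*Proof Sketch.* Lemma A.2 with $x=y=\phi$ shows that $\phi^\star$ is feasible and that every feasible representation has coverage. Hoeffding's lemma bounds $\widehat{\mathcal L}(\phi^\star)$ from above by $O(1/N)$, and hence also $\widehat{\mathcal L}(\hat\phi)$. The corrected loss is a difference of squares, so it factors as $\langle Ux,Uy\rangle$, with mean $\|Ux\|_\nu^2$. Lemma A.2 then bounds this mean. Appendix D gives the full proof. ∎

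Combining the two stages gives the main result.

**Theorem 4.6 (End-to-end guarantee).** *Under the hypotheses of Theorem 4.5, with probability at least $1-2\delta$, for every $K$ and every $p_0$,*
$$\mathrm{Err}(p_0)\le\frac{\gamma^K}{1-\gamma}+\frac{2\sqrt{C(p_0)}}{(1-\gamma)^{3/2}}\,\varepsilon_{\rm rep}+\frac{40(1+W)\sqrt{d\log(18d^2/\delta)}}{(1-\gamma)^{3/2}\sqrt{\beta N}}.$$

**Comparison to the original bound.** The exponent of $1/(1-\gamma)$ drops from $2$ to $3/2$. Up to logarithms, the factor $d$ becomes $d^{3/4}$ in the representation error and $d^{1/2}$ in the regression error. The original statement follows with its exact constants.

**Corollary 4.7 (The end-to-end theorem of Chang et al., 2022).** *Suppose Assumptions 4.1 and 4.3 and condition (1) hold. Let $\delta\in(0,1/2)$ and*
$$C_2=\frac4\beta\Big(96\sqrt{\log|\Phi|}+4\sqrt d+4\sqrt{\log(1/\delta)}\Big),$$
$$\hat\varepsilon=\frac{13d(1+W)^2\sqrt{\log(4W|\Phi|N/\delta)}+7\gamma(1+W)\sqrt{\log(2|\mathcal G|/\delta)}}{\sqrt N}.$$
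*If $N\ge C_2^2$, then with probability at least $1-2\delta$, for every $p_0$,*
$$\mathrm{Err}(p_0)\le\frac{\gamma^{K/2}}{1-\gamma}+\frac{4\sqrt{C(p_0)}}{(1-\gamma)^2}\,\hat\varepsilon+\frac{960(1+W)\,d\log(N)\sqrt{\log(10/\delta)}}{(1-\gamma)^2\sqrt{\beta N}}.$$

## 5 Conclusion

We proved the end-to-end guarantee for BCRL from $O(d^2)$ scalar averages per representation and one per auxiliary function. Uniformity over the continuous parameters comes from bilinearity, and the fast rate comes from the choice of basis. Like the original theorem, our results are stated for finite $\Phi$ and $\mathcal G$. We have not revisited the metric-entropy extension discussed in the appendix of Chang et al. (2022).

# Appendices

## A Technical Lemmas

We import two scalar inequalities (Boucheron et al., 2013, Theorem 2.10 and Lemma 2.2).

**Lemma A.1.**

1. *(Bernstein) If $|Z|\le b$ and $t>0$, then with probability at least $1-2e^{-t}$,*
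$$|(\mathbb E_{\mathcal D}-\mathbb E)Z|\le\sqrt{\frac{2t\,\mathbb EZ^2}{N}}+\frac{bt}{3N}.$$
2. *(Hoeffding) If $Z$ lies in an interval of length $\ell$, then $\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+\lambda^2\ell^2/8)$ for all real $\lambda$.*

The next lemma supplies all the uniformity over continuous parameters that we need.

**Lemma A.2 (Second moments).** *Let $x,y\in\mathbb R^m$ be fixed functions of a transition, with $\|x\|\le R_x$ and $\|y\|\le R_y$. For $\delta\in(0,1)$, let $\eta=\sqrt{2m\log(2m^2/\delta)/N}$. With probability at least $1-\delta$, simultaneously for all matrices $U,V$ of equal shape with $m$ columns,*
$$\big|(\mathbb E_{\mathcal D}-\mathbb E)\langle Ux,Vy\rangle\big|\le\eta R_y\|V\|\Big(\|Ux\|_\nu+\frac{\eta R_x}{6}\|U\|_F\Big).$$

*Proof.* Let $v_1,\dots,v_m$ be an orthonormal eigenbasis of $\mathbb Exx^\top$, with eigenvalues $\lambda_j$. Put $x_j=v_j^\top x$ and $\Delta_j=(\mathbb E_{\mathcal D}-\mathbb E)[x_jy]\in\mathbb R^m$.

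Apply Bernstein's inequality with $t=\log(2m^2/\delta)$ to each of the $m^2$ products $x_jy_k$. They satisfy $|x_jy_k|\le R_xR_y$ and $\sum_k\mathbb Ex_j^2y_k^2\le R_y^2\lambda_j$. By a union bound and the triangle inequality in $\mathbb R^m$, with probability at least $1-\delta$, every $j$ satisfies
$$\|\Delta_j\|\le R_y\sqrt{\frac{2t\lambda_j}{N}}+\frac{\sqrt m\,R_xR_y\,t}{3N}=\frac{\eta R_y}{\sqrt m}\Big(\sqrt{\lambda_j}+\frac{\eta R_x}{6}\Big).$$
On this event, for all $U,V$,
$$\big|(\mathbb E_{\mathcal D}-\mathbb E)\langle Ux,Vy\rangle\big|=\Big|\sum_j\langle Uv_j,V\Delta_j\rangle\Big|\le\frac{\eta R_y\|V\|}{\sqrt m}\sum_j\|Uv_j\|\Big(\sqrt{\lambda_j}+\frac{\eta R_x}{6}\Big).$$
Cauchy–Schwarz finishes the proof, since $\sum_j\lambda_j\|Uv_j\|^2=\|Ux\|_\nu^2$ and $\sum_j\|Uv_j\|^2=\|U\|_F^2$. ∎

We also use the following consequence of $2\alpha z\le\alpha^2+z^2$:
$$z^2\le\alpha z+c\quad\Longrightarrow\quad z^2\le\alpha^2+2c. \tag{2}$$

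## B Proofs for LSPE

*Proof of Theorem 3.2.* We work on the event of Lemma A.2 for $x=y=(\phi,\gamma\phi',r)$. Here $R_x=R_y=\sqrt3$ and $m=2d+1\le3d$, so $\eta^2\le6d\log(18d^2/\delta)/N$. The rest of the argument is deterministic.

**One iteration.** Fix $k$ and let $Y=r+\gamma\hat\theta_{k-1}^\top\phi'$, so that $\mathbb E[Y\mid s,a]=\mathcal T\hat f_{k-1}$. Let $\theta$ minimize $\|\theta^\top\phi-\mathcal T\hat f_{k-1}\|_\nu$ over $B_W$. This minimum is at most $\varepsilon_W(\phi)$.

Put $u=\hat\theta_k-\theta$. Since $B_W$ is convex, the first-order conditions for $\hat\theta_k$ and $\theta$ give
$$\mathbb E_{\mathcal D}\big[u^\top\phi\,(Y-\hat\theta_k^\top\phi)\big]\ge0,\qquad\mathbb E\big[u^\top\phi\,(Y-\theta^\top\phi)\big]\le0 .$$
The second inequality says that $\mathbb E[u^\top\phi\,(Y-\hat\theta_k^\top\phi)]\le-\|u^\top\phi\|_\nu^2$. Hence
$$\|u^\top\phi\|_\nu^2\le(\mathbb E_{\mathcal D}-\mathbb E)\big[u^\top\phi\,(Y-\hat\theta_k^\top\phi)\big].$$
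The product in brackets is $\langle Ux,Vy\rangle$ for the row vectors $U=(u^\top,0,0)$ and $V=(-\hat\theta_k^\top,\hat\theta_{k-1}^\top,1)$. Both have norm at most $2(1+W)$. With $\alpha=2\sqrt3(1+W)\eta$, Lemma A.2 bounds the right side by $\alpha\|u^\top\phi\|_\nu+\alpha^2/6$. By (2),
$$\|u^\top\phi\|_\nu^2\le\tfrac43\alpha^2=16(1+W)^2\eta^2\le\varepsilon_{\rm stat}^2 .$$
Therefore $\xi_k:=\mathcal T\hat f_{k-1}-\hat f_k=(\mathcal T\hat f_{k-1}-\theta^\top\phi)-u^\top\phi$ satisfies
$$\|\xi_k\|_\mu\le\sqrt{C(p_0)}\,\varepsilon_W(\phi)+\sqrt{\kappa(p_0)}\,\varepsilon_{\rm stat}. \tag{3}$$
If $\varepsilon_W(\phi)=0$ and $\mu\ll\nu$, the first part of $\xi_k$ vanishes $\mu$-almost surely, and the first term is not needed.

**Propagation.** We unroll $Q-\hat f_k=\xi_k+(\mathcal TQ-\mathcal T\hat f_{k-1})$ down to $\hat f_0=0$, which gives
$$V^{\pi_e}_{p_0}-\mathbb E_{\mu_0}\hat f_K=\sum_{h=0}^{K-1}\gamma^h\,\mathbb E_{\mu_h}\xi_{K-h}+\gamma^K\,\mathbb E_{\mu_K}Q .$$
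The last term is at most $\gamma^K/(1-\gamma)$ in absolute value. Since $(1-\gamma)\gamma^h\mu_h\le\mu$,
$$\gamma^h\,|\mathbb E_{\mu_h}\xi_{K-h}|\le\gamma^h\|\xi_{K-h}\|_{\mu_h}\le\frac{\gamma^{h/2}}{\sqrt{1-\gamma}}\|\xi_{K-h}\|_\mu .$$
The theorem follows from (3) and $\sum_{h\ge0}\gamma^{h/2}\le2/(1-\gamma)$. ∎

## C Proofs for Linear BC

*Proof of Proposition 4.2.* For each $w\in B_{W^\star}$, the function $r+w^\top g_{\phi^\star}$ agrees almost surely with a linear function of $\phi^\star$ whose coefficient lies in $B_{W^\star}$. Coefficients are unique because $\Sigma(\phi^\star)\succ0$. Taking $w=0$ gives $\rho^\star$. Taking $w=W^\star e_j$, for the standard basis vectors $e_j$, then gives the rows of $M^\star$.

By uniqueness, $\rho^\star\pm M^{\star\top}w\in B_{W^\star}$ for every $w\in B_{W^\star}$. Averaging the two squared norms yields $\|\rho^\star\|^2+\|M^{\star\top}w\|^2\le W^{\star2}$. Now maximize over $w$. ∎

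The following example justifies Remark 4.4 and is not used in any proof.

**Example C.1 (Condition (1) cannot be dropped).** Take states $\{0,1,2\}$, one action, uniform $\nu$ and $\gamma=1/2$. The transitions are $0\to0$, $1\to1$ and $2\to0$. The rewards are $r(0)=0$ and $r(1)=r(2)=1$. Let $d=2$ and $\Phi=\{\phi^\star,\psi\}$, where both maps vanish at state $0$ and
$$\phi^\star(1)=e_1,\quad\phi^\star(2)=e_2/2,\qquad\psi(1)=e_1/2,\quad\psi(2)=e_2 .$$
Both have smallest covariance eigenvalue $\beta=1/12$. Both fit every transition exactly with $M=\mathrm{diag}(1/2,0)$, using the reward vectors $\rho^\star=(1,2)$ and $(2,1)$ respectively. Both parameter pairs lie in $\Theta$, so both losses are zero. Hence, with probability tending to one, $\psi$ is a valid choice in Algorithm 2.

Assumption 4.1 holds with $W^\star=10/3$, because $(1+W^\star/2)^2+2^2=W^{\star2}$. However, LSPE with features $\psi$ and radius $W^\star$ always returns $\hat f_K(1)\le5/3$, whereas $Q(1)=2$. For $p_0$ concentrated on state $1$, we have $C(p_0)=3$ and $\mathrm{Err}(p_0)\ge1/3$. Yet the bound in Corollary 4.7 tends to zero as $N,K\to\infty$.

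## D Proofs for Representation Learning

*Proof of Theorem 4.5.* Here $\mathcal D=\mathcal D_1$. Each of the three steps uses an event of probability at least $1-\delta/3$.

**Step 1: Coverage.** For each $\phi\in\Phi$, apply Lemma A.2 to $x=y=\phi$ with failure probability $\delta/(3|\Phi|)$. Then $\eta^2\le2dL/N\le\beta/10$. For a unit vector $u$, put $q=u^\top\Sigma(\phi)u$ and $\hat q=u^\top\widehat\Sigma(\phi)u$. The choice $U=V=u^\top$ gives
$$|\hat q-q|\le\eta\sqrt q+\frac{\eta^2}{6}\le\frac q4+\frac{7\eta^2}{6}\le\frac q4+\frac\beta8 .$$
Thus $q\ge\beta$ implies $\hat q\ge\beta/2$, so $\phi^\star$ is feasible. Likewise $\hat q\ge\beta/2$ implies $q\ge\beta/4$, so $\lambda_{\min}(\Sigma(\hat\phi))\ge\beta/4$.

**Step 2: The empirical loss is small.** We claim that
$$\widehat{\mathcal L}(\hat\phi)\le\widehat{\mathcal L}(\phi^\star)\le\tau:=\frac{2\gamma^2\log(3|\mathcal G|/\delta)}{N}. \tag{4}$$
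The first inequality holds because $\phi^\star$ is feasible. For deterministic transitions, $\widehat{\mathcal L}(\phi^\star)=0$ by Proposition 4.2.

For stochastic transitions, write $\phi=\phi^\star$ in this step. Substituting $(\rho^\star,M^\star)$ into the loss gives $\widehat{\mathcal L}(\phi)\le\max_{g\in\mathcal G}\mathbb E_{\mathcal D}Z_g$, where, with $h=g-g_\phi$,
$$Z_g=\|g_\phi-\gamma\phi'\|^2-\|g-\gamma\phi'\|^2=2\langle h,\gamma\phi'-g_\phi\rangle-\|h\|^2 .$$
Given $(s,a)$, the variable $Z_g$ has mean $-\|h\|^2$ and lies in an interval of length $4\gamma\|h\|$. Hoeffding's lemma therefore gives $\mathbb E\exp(Z_g/(2\gamma^2))\le1$. By independence and Markov's inequality,
$$\Pr(\mathbb E_{\mathcal D}Z_g>\tau)\le e^{-N\tau/(2\gamma^2)}=\frac{\delta}{3|\mathcal G|}.$$
A union bound over $\mathcal G$ proves (4).

**Step 3: Small loss implies completeness.** For each $\phi\in\Phi$, apply Lemma A.2 with failure probability $\delta/(3|\Phi|)$ to
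$$x=(\phi,\ g_\phi,\ r),\qquad y=(\phi,\ 2\gamma\phi'-g_\phi,\ r).$$
Here $R_x=\sqrt3$, $R_y=\sqrt{11}$ and $\eta^2\le6dL/N$. Note that $\mathbb E[y\mid s,a]=x$.

Now take $\phi=\hat\phi$, let $(\rho,M)\in\Theta$ attain the first minimum in $\widehat{\mathcal L}(\hat\phi)$, and set
$$U=\begin{bmatrix}M&-I&0\\ \rho^\top&0&-1\end{bmatrix}.$$
Factoring a difference of squares gives
$$\langle Ux,Uy\rangle=\|M\phi-\gamma\phi'\|^2-\|g_\phi-\gamma\phi'\|^2+(\rho^\top\phi-r)^2 .$$
It follows that $\mathbb E_{\mathcal D}\langle Ux,Uy\rangle\le\widehat{\mathcal L}(\hat\phi)\le\tau$. The first inequality uses $g_\phi\in\mathcal G$ in the stochastic case, and $g_\phi=\gamma\phi'$ in the deterministic case. On the other hand, conditioning on $(s,a)$ gives $\mathbb E\langle Ux,Uy\rangle=\|Ux\|_\nu^2$.

Condition (1) implies $\|M\|\le1$ and $\|\rho\|\le W$. Hence
$$\|U\|^2\le2+W^2\le2(1+W)^2,\qquad\|U\|_F^2\le2d+1+W^2\le3d(1+W)^2 .$$
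Lemma A.2 with $V=U$ now gives
$$\|Ux\|_\nu^2\le\tau+\sqrt{22}\,(1+W)\eta\,\|Ux\|_\nu+\tfrac12\sqrt{22d}\,(1+W)^2\eta^2 .$$
By (2) and $22+\sqrt{22d}\le27\sqrt d$,
$$\|Ux\|_\nu^2\le2\tau+\frac{162\,d^{3/2}(1+W)^2L}{N}. \tag{5}$$

Finally, let $w\in B_W$. By (1), $\rho+M^\top w\in B_W$, and
$$(\rho+M^\top w)^\top\phi-\mathcal T(w^\top\phi)=(w^\top,1)\,Ux .$$
So $\varepsilon_W(\hat\phi)\le(1+W)\|Ux\|_\nu$. By (5) and $162\le13^2$, this is at most $\varepsilon_{\rm rep}$. ∎

*Proof of Theorem 4.6.* Condition on a dataset $\mathcal D_1$ in the event of Theorem 4.5. Since $\|\hat\phi\|\le1$ and $\Sigma(\hat\phi)\succeq(\beta/4)I$, we have $\kappa(p_0)\le4/\beta$ for every $p_0$. Apply Theorem 3.2 to $\hat\phi$ and the independent dataset $\mathcal D_2$. ∎

*Proof of Corollary 4.7.* Only a comparison of constants remains. Since $\operatorname{tr}\Sigma(\phi^\star)\le1$, we have $\beta\le1/d$. Also, $\log(54d^2)\le4d$. Therefore
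$$N\ge C_2^2\ge\frac{256\,(d+\log(|\Phi|/\delta))}{\beta^2}\ge\max\Big\{\frac{64\,dL}{\beta},\ 256\,d^3\Big\},$$
so Theorem 4.6 applies. Its first term is at most the first term of the corollary. The same holds for its third term, because $\log(18d^2/\delta)\le2d\log(10/\delta)$ and $40\sqrt2\le960\log N$.

If $W\ge\sqrt{d/N}$, then $4WN\ge4\sqrt{dN}\ge64d^2$, so $L\le\log(4W|\Phi|N/\delta)$. Together with $\log(3|\mathcal G|/\delta)\le2\log(2|\mathcal G|/\delta)$, this gives $\varepsilon_{\rm rep}\le\hat\varepsilon$, and the corollary follows.

If $W<\sqrt{d/N}$, the bound holds directly. We may assume $C(p_0)<\infty$. Then $|r|=|\rho^{\star\top}\phi^\star|\le W$ holds $\mu$-almost surely, and $|\hat f_K|\le W$ everywhere. Hence
$$\mathrm{Err}(p_0)\le\frac{2W}{1-\gamma}\le\frac{2\sqrt{d/N}}{1-\gamma},$$
which is smaller than the third term of the corollary. ∎
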